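# The Normalized Maximum Likelihood Code Length of Regression Models in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rissanen's formula for the normalized maximum likelihood code length fails when the number of parameters is comparable to the sample size. This paper derives the formula that replaces it for linear, logistic and probit regression with a Gaussian design. The dimension may be any constant multiple of the sample size, and the luckiness may be any even log-concave function satisfying a mild tail condition. The code length is determined, up to a vanishing error per sample, by a one-dimensional integral and the complexity of a Gaussian location model. For norm-bounded logistic regression and for the ridge and lasso penalties, only one-dimensional integrals remain.

## I. Introduction

### A. Background and Our Contribution

The normalized maximum likelihood (NML) code minimizes the worst-case regret against a model [1]. Its regret is $\log C$, where $C$ is the parametric complexity, and model selection by minimum description length requires the value of this number. For $N$ samples, $d$ parameters, Fisher information $I$ and a weight function $w$ called the luckiness, the classical answer [2], [3] is
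$$\log C=\frac d2\log\frac N{2\pi}+\log\int w(\theta)\sqrt{\det I(\theta)}\,d\theta+o(1).\tag{1}$$
Suzuki and Yamanishi [4] decomposed $C$ according to the value of the estimator and evaluated the resulting density by Fourier analysis. They obtained (1) under weaker assumptions, together with exact formulae for several exponential families.

Both results are designed for small $d$. Formula (1) keeps $d$ fixed, and the exact formula of [4] is a $2d$-fold oscillatory integral. When $d$ is proportional to $N$, (1) is wrong at leading order. For linear regression with design $X$ and $w=e^{-N\lambda|\theta|^2/2}$, it gives $\frac12\log\det(X^\top X/N\lambda)$, whereas the true value is $\frac12\log\det(I+X^\top X/N\lambda)$.

This paper determines the complexity in that regime. For linear, logistic and probit regression with a Gaussian design and $d=O(N)$, we prove that, outside an exponentially unlikely set of designs,
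$$\frac{\log C}{N}=\sup_{q\ge0}\ \inf_{0<p\le1}\Big\{\sup_{\chi\ge0}\Big[\Psi(q,\chi)-\frac{p\chi}2\Big]+\inf_{c\ge0}\Big[\Gamma_w(p,c)+\frac{qc}2\Big]\Big\}+o(1).\tag{2}$$
The function $\Psi$ is given by a one-dimensional integral and depends only on the likelihood of one label. The function $\Gamma_w$ does not depend on the likelihood: $N\Gamma_w(p,c)$ is the log complexity of the Gaussian location model with sample size $Np$ and luckiness $w(\theta)e^{-Nc|\theta|^2/2}$.

### B. Significance of This Paper

*1) Asymptotic Formula in Proportional Dimension:* Formula (2) gives the minimax regret with its exact leading constant. It includes $d>N$, where the Fisher information is singular. The luckiness need not be smooth or a product over coordinates.

*2) Explicit Formulae for Standard Penalties:* The complexity of logistic regression is a sum of $2^N$ terms, each defined by a convex program. For a Euclidean ball, or for any coordinatewise even convex penalty, (2) reduces it to scalar optimization over one-dimensional integrals.

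### C. Related Work

*1) Complexity of Regression Models:* Jacquet, Shamir and Szpankowski [5] expanded the regret of logistic regression for $d=o(N^{1/3})$, and [6] treats growing weight radii. Chardon, Pathak and Zhivotovskiy [7] bounded the worst-design regret by $d\log(eN/d)$, with a sharp leading constant when $N/d\to\infty$. Miyaguchi and Yamanishi [8] asked how to evaluate the complexity when $d$ grows with $N$, and gave a predictor that is minimax within a factor of two over high-dimensional $\ell_1$ balls. Dwivedi et al. [9] treated quadratic penalties, for which the complexity is a determinant. For the linear model on a convex set, the complexity is a sum of intrinsic volumes [10], so its mean over Gaussian designs follows from Tsirelson's formula [11]. To our knowledge, the leading constant in proportional dimension was not known for norm-bounded or penalized logistic regression.

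*2) Methods:* Gordon's inequality [12] determines the typical optimum of convex Gaussian programs [13]. The complexity, however, is dominated by exponentially atypical labels. Our upper bound uses the exponential form of Gordon's inequality, as Stojnic [14] did. For the lower bound we decompose by the value of the estimator, as in [4], and average over the design. This is a Kac–Rice calculation of the kind used in [15], [16]. To pass from the mean to a typical design, we use planting [17] followed by concentration [18]. The new steps are to show that the two bounds meet, without assuming that the saddle point is unique, and that planting does not increase the complexity.

## II. Normalized Maximum Likelihood Code Length

Let $X\in\mathbb R^{N\times d}$ have independent standard Gaussian entries. Given $X$ and $\theta$, the labels $y_i$ are independent with densities $e^{-\ell(y_i,(X\theta)_i)}$ with respect to a base measure $dy$. We consider three models.

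- *Linear:* $y\in\mathbb R$, $\ell(y,u)=(y-u)^2/2$, and $dy$ is Lebesgue measure divided by $\sqrt{2\pi}$.
- *Logistic and probit:* $y=\pm1$, $dy$ is counting measure, and $\ell(y,u)=-\log F(yu)$, where $F$ is the logistic or the standard normal distribution function.

Primes on $\ell$ denote derivatives in $u$. In each model $\ell\ge0$ and $0<\ell''\le1$, and hence $\ell'^2\le2\ell$. We write $L_y(u)=\sum_i\ell(y_i,u_i)$. The Euclidean, $\ell_1$ and operator norms are $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$. The density of $\mathcal N(0,sI)$ is $\phi_s$.

**Definition 1.** For $w:\mathbb R^d\to[0,1]$ and an offset $a\in\mathbb R^N$, the *luckiness parametric complexity* (LPC) is
$$C_w(X,a)=\int\sup_\theta w(\theta)e^{-L_y(X\theta+a)}\,dy,\qquad C_w(X)=C_w(X,0).$$
The NML code length of $y$ is $\inf_\theta\{L_y(X\theta)-\log w(\theta)\}+\log C_w(X)$.

*Remark 1.* As in [8], the luckiness is inside the maximization. This matters here because the unpenalized estimator may not exist or be unique. If $w$ is the indicator of a set, $\log C_w(X)$ is the minimax regret against that set.

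**Definition 2.** Put $M_0=\ell$ and $M_\chi(y,g)=\min_u\{\ell(y,u)+(u-g)^2/2\chi\}$ for $\chi>0$. With $Z\sim\mathcal N(0,1)$, define
$$\psi_\chi(g)=\int e^{-M_\chi(y,g)}dy,\qquad\Psi(q,\chi)=\log\mathbb E\,\psi_\chi(\sqrt q\,Z),$$
$$\Gamma_w(p,c)=\frac1N\log\int_{\mathbb R^d}\sup_\theta w(\theta)\,e^{-Nc|\theta|^2/2}\,\phi_1\big(h-\sqrt{Np}\,\theta\big)\,dh.$$
Let $A(q,p)=\sup_{\chi\ge0}\{\Psi(q,\chi)-p\chi/2\}$, and let $\Lambda(w)$ be the variational expression in (2).

**Assumption 1.** For a constant $R\ge1$:

1. $d\le RN$.
2. $w$ is upper semicontinuous, even and log-concave, and $w(0)=1$.
3. $w(\theta)\le\exp(RN-\sqrt N\,|U\theta|_1/R)$ for some matrix $U$ with $\|U^{-1}\|\le1$.

Throughout, $K$ denotes a constant that depends only on $R$ and may change from line to line.

*Remark 2.* Condition 3 allows the lasso, ridge, and every luckiness supported in a ball of fixed radius. Rows with an invertible covariance $\Sigma_0$ of bounded norm are covered by replacing $w(\theta)$ with $w(\Sigma_0^{-1/2}\theta)$.

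We need three lemmas. For $q>0$, let $\nu$ be the law of $(y,g)$ with density $e^{-M_\chi(y,g)-\Psi(q,\chi)}\phi_q(g)$. Let $u$ be the minimizer in $M_\chi$, and put $v=\ell'(y,u)$ and $D=\ell''(y,u)$. Then
$$g=u+\chi v,\qquad M_\chi=\ell(y,u)+\frac{\chi v^2}2,\qquad\partial_gM_\chi=v,\qquad\partial_g^2M_\chi=\frac D{1+\chi D}.\tag{3}$$

**Lemma 1.**

1. $\mathbb E\,\psi_\chi(a+\sqrt qZ)\le e^{\Psi(q,\chi)}$ for all $a\in\mathbb R$, and $\Psi$ is nonincreasing in $q$.
2. On $q>0$, $\chi\ge0$, the function $\Psi$ is $C^1$, and
$$2\partial_\chi\Psi=\mathbb E_\nu v^2\in(0,1],\qquad-2\partial_q\Psi=\mathbb E_\nu\Big[\frac D{1+\chi D}-v^2\Big]=\frac{\mathbb E_\nu[gv]}q\in[0,1].$$
3. $\Psi(q,0)=0$ and $\Psi(q,\chi)\le\log(2+\chi)$. For $q>0$, $\Psi$ is strictly concave in $\chi$.

*Proof:* In the linear model $\psi_\chi\equiv\sqrt{1+\chi}$, and the claims are immediate. Consider the binary models.

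For 1), it suffices to show that the even function $\psi_\chi$ is nonincreasing on $(0,\infty)$. Write $\psi_\chi(g)=m(g)+m(-g)$ with $m=e^{-M_\chi(1,\cdot)}$, and put $\omega=F'/F$. By (3), $m'(g)=F'(u)e^{-\chi\omega(u)^2/2}$, where $u=g+\chi\omega(u)$. Let $u_1>u_2$ correspond to $g>0$ and to $-g$. Then $u_1+u_2=\chi(\omega(u_1)+\omega(u_2))\ge0$, so $\psi_\chi'(g)\le0$ is equivalent to
$$\log\frac{F'(u_2)}{F'(u_1)}\ge\frac{u_1+u_2}2\big(\omega(u_2)-\omega(u_1)\big).$$
For the probit model the left side is $(u_1+u_2)(u_1-u_2)/2$, and $\omega$ is 1-Lipschitz. For the logistic model, write $u_{1,2}=2(\alpha\pm\beta)$, $s=\tanh\alpha\tanh\beta$ and $k(t)=(1-t^2)\operatorname{artanh}(t)/t$. The two sides are $4sk(s)/(1-s^2)$ and $2sk(\tanh\alpha)/(1-s^2)$. The inequality holds because $k(\tanh x)=2x/\sinh2x$ is decreasing.

The identities in 2) follow from $\partial_\chi M_\chi=-v^2/2$, the heat equation and Gaussian integration by parts. The ranges follow from $\partial_q\Psi\le0$ and $D\le1$.

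For 3), note that $\psi_0=1$ and $\psi_\chi\le2$. Moreover $e^\Psi=2\int e^{-M_\chi(1,g)}\phi_q(g)\,dg$, and $M_\chi(1,g)$ is jointly convex in $(\chi,g)$. Prékopa's theorem, that marginals of log-concave functions are log-concave [19], shows that $\Psi$ is concave in $\chi$. Substituting $g=u+\chi v$ shows that it is analytic in $\chi>0$. Being bounded and strictly increasing, it is affine on no interval. ∎

**Lemma 2.** Let $w\le1=w(0)$ and $0<\eta\le1$. Let $P,P'$ map the support of $w$ to $\mathbb R^N$, with $|P|\le K_0\sqrt N$ and $|P-P'|\le\eta\sqrt N$. Put $m(y)=\sup_\theta w(\theta)e^{-L_y(P(\theta))}$, and define $m'$ likewise from $P'$. Then
$$\log\int m'\,dy\ge\log\int m\,dy-K_1\eta N,$$
where $K_1$ depends only on $K_0$.

*Proof:* Since $|\nabla L_y|^2\le2L_y$ and $\ell''\le1$, we have $L_y(P')\le(1+\eta)L_y(P)+\eta N$. Hence $m'\ge e^{-\eta N}m^{1+\eta}$. Convexity of $s\mapsto\log\int m^s$ gives
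$$\log\int m^{1+\eta}\ge\log\int m+2\eta\Big(\log\int m-\log\int m^{1/2}\Big).$$
Now use $\int m\ge1$, together with $m\le1$ in the binary models and $m^{1/2}\le e^{K_0^2N/4-|y|^2/8}$ in the linear model. ∎

**Lemma 3.** The following hold for all $0<p\le1$ and $c\ge0$.

1. If $W(\theta,t)$ is log-concave and $W(-\theta,-t)=W(\theta,t)$, then $\Gamma_{W(\cdot,t)}\le\Gamma_{W(\cdot,0)}$.
2. Under Assumption 1, for every $\delta>0$ there is $R_1=R_1(R,\delta)$ such that $w_1=w\,1\{|\theta|\le R_1\}$ satisfies $\Gamma_w\le\Gamma_{w_1}+\delta$ for $N\ge N_0(R,\delta)$.

*Proof:* In 1), the integrand defining $\Gamma$ is jointly log-concave in $(h,t)$. Its integral is therefore log-concave and even in $t$.

For 2), let $\Theta_j=\{|U\theta|_1\le j\sqrt N\}$. By Maurey's lemma, the unit $\ell_1$ ball is covered by $\binom{2d+k}k$ Euclidean balls of radius $k^{-1/2}$. Take $k$ to be a small multiple of $N$. Then $\Theta_j$ is covered by $e^{\delta N/2}$ balls of radius $jR_2$, where $R_2=R_2(R,\delta)$.

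Any ball of radius $t$ contributes at most $e^{N/2}(1+t^2)^{d/2}$ to $e^{N\Gamma}$. To see this, drop $c$, translate the ball to the origin, and use
$$1\{|\theta|\le t\}\le e^{N/2-N|\theta|^2/2t^2}.\tag{4}$$
Outside $\Theta_j$ we have $w\le e^{RN-jN/R}$. Hence, for a large $j_0(R,\delta)$, the sets $\Theta_{j+1}\setminus\Theta_j$ with $j\ge j_0$ contribute at most 1 in total. Put $R_1=j_0R_2$ and apply 1) to $W(\theta,t)=w(\theta)1\{|\theta-t|\le R_1\}$. This gives $e^{N\Gamma_w}\le e^{\delta N/2}e^{N\Gamma_{w_1}}+1$, and $\Gamma_{w_1}\ge0$. ∎

## III. Non-asymptotic Upper Bound

We state the upper bound for an arbitrary offset and a second luckiness $w'$, because the lower bound will use it in that form.

**Theorem 1.** Let $w$ satisfy Assumption 1. Let $w'\le1$ be upper semicontinuous and supported in $\{|\theta|\le N^2\}$, with $\Gamma_{w'}\le\Gamma_w$. Then for every $a\in\mathbb R^N$,
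$$\mathbb E\,C_{w'}(X,a)\le KN^{13}e^{N\Lambda(w)}.$$

*Proof:* We use Gordon's inequality [12] in the following form. Let $\theta_j$ be finitely many vectors of norm $\sqrt q$, and let $f_j$ be continuous functions on $\{|v|=\sigma\}$. Let $\xi,g,h$ be independent standard Gaussians, independent of $X$. Then
$$\min_j\max_{|v|=\sigma}\{\langle v,X\theta_j\rangle+\sigma\sqrt q\,\xi+f_j(v)\}$$
stochastically dominates
$$\min_j\max_{|v|=\sigma}\{\sqrt q\langle g,v\rangle+\sigma\langle h,\theta_j\rangle+f_j(v)\}.$$

Split the support of $w'$ into the $N^5$ shells $q-1/N\le|\theta|^2\le q$ with $q\in\mathbb N/N$, and restrict $w'$ to one shell. Append to $\theta$ the coordinate $\theta_0=(q-|\theta|^2)^{1/2}\le N^{-1/2}$, and append to $X$ an independent Gaussian column. For fixed $\theta$, the mean of $L_y$ over the new column exceeds its old value by at most $1/2$. By Jensen's inequality, it suffices to bound the extended model, at the cost of a factor $e^{1/2}$.

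Fix $y$ and $p\in[N^{-6},1]$, and put $\sigma=\sqrt{Np}$. Apply Gordon's inequality to the pairs $(\theta,u)$, $u\in\mathbb R^N$, with $f(v)=L_y(u)-\log w'(\theta)+\langle v,a-u\rangle$. The full index set is reached by monotone approximation. Choosing $u=X\theta+a$ in the first min–max, we obtain
$$\mathbb E\sup_\theta w'e^{-L_y(X\theta+a)}\le\Big(e^{-\sigma^2q/2}\,\mathbb E\sup_\theta w'e^{\sigma\langle h,\theta\rangle}\Big)\ \mathbb E\,e^{-\min_u\{L_y(u)+\sigma|a+\sqrt qg-u|\}}.$$
The original coordinates have squared norm at most $q$, and $\sigma\theta_0\le1$. So the first factor is at most $Ke^{N(\Gamma_{w'}(p,c)+qc/2)}$ for every $c\ge0$.

Since $\sigma|x|=\inf_{\chi>0}(|x|^2/2\chi+\sigma^2\chi/2)$, the minimum in the second factor equals
$$\inf_{\chi>0}\Big\{\sum_iM_\chi(y_i,a_i+\sqrt qg_i)+\frac{Np\chi}2\Big\}.$$
Rounding $\chi$ up to $\mathbb N/N$ increases this by at most $1/2$. By Lemma 1, the integral of the second factor over $y$ is therefore at most
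$$e^{1/2}\sum_{\chi\in\mathbb N/N}e^{N(\Psi(q,\chi)-p\chi/2)}\le KN^8e^{NA(q,p)}.$$
Here we used that $A\ge0$ and that the terms with $\chi>N^7$ have a bounded sum.

Finally, allowing $p<N^{-6}$ could lower the exponent by at most $K$. Indeed, $A$ is nonincreasing in $p$, $\Gamma_w\ge0$, and $e^{N\Gamma_{w'}(N^{-6},c)}\le\mathbb Ee^{|h|/\sqrt N}\le K$. Optimize over $p$ and $c$, and sum over the shells. ∎

## IV. Asymptotic Formula

**Theorem 2 (Asymptotic formula in proportional dimension).** For every $R$ and $\delta>0$ there are $\alpha>0$ and $N_0$ with the following property. In each of the three models, for all $N\ge N_0$ and all $d,w$ satisfying Assumption 1,
$$\mathbb P\big(|\log C_w(X)-N\Lambda(w)|>\delta N\big)\le e^{-\alpha N}.$$

*Proof:* For the upper bound, apply Theorem 1 and Markov's inequality to $w\,1\{|\theta|\le N^2\}$. To treat the rest of $w$, note that $\|X\|\le K\sqrt N$ with probability at least $1-e^{-N}$. On that event the ball of radius $t\ge1$ has complexity at most $(Kt)^N$. This is trivial in the binary models and follows from (4) in the linear model. Since $w(\theta)\le e^{RN-\sqrt N|\theta|/R}$, the region $|\theta|>N^2$ contributes at most 1 for large $N$. This suffices because $\Lambda(w)\ge0$.

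For the lower bound, Lemma 3 lets us assume, after enlarging $R$, that $w$ is supported in $\{|\theta|\le R\}$. If the support is $\{0\}$, both sides vanish, so we exclude this case. Write $\Lambda=\Lambda(w)$. Fix a small $\varepsilon>0$ and an independent $g_0\sim\mathcal N(0,I_N)$, and put
$$r(\theta)=-\log w(\theta)+\frac{N\varepsilon|\theta|^2}2,\qquad C_\varepsilon=C_{e^{-r}}(X,\varepsilon g_0),\qquad\mathcal G=\{C_\varepsilon<e^{N(\Lambda+\varepsilon)}\}.$$
Steps 1–6 prove that, for large $N$,
$$\mathbb E[C_\varepsilon1_{\mathcal G}]\ge e^{N(\Lambda-K\varepsilon)}.\tag{5}$$
The constants $K$ do not depend on $\varepsilon$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$ and $R$, but are uniform in everything else.

**Step 1: a stationary point.** For $p>0$ and $c\ge-\varepsilon/2$, put $\kappa=p+c$ and
$$H(z)=\max_\theta\{\langle z,\theta\rangle-N\kappa|\theta|^2/2-r(\theta)\}.$$
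The maximizer $\theta(z)=\nabla H(z)$ is bounded by $R$ and is $1/(N(\kappa+\varepsilon))$-Lipschitz. Also $b(z):=z-N\kappa\theta(z)\in\partial r(\theta(z))$.

Put $\tilde\Gamma(p,c)=\Gamma_w(p,c+\varepsilon)$, so that $\mu(z)=e^{H(z)-N\tilde\Gamma}\phi_{Np}(z)$ is a probability density. Differentiation and Gaussian integration by parts give
$$-2\partial_c\tilde\Gamma=\mathbb E_\mu|\theta|^2,\qquad2\partial_p\tilde\Gamma=\mathbb E_\mu\Big[\frac{\langle z,\theta\rangle}{Np}-|\theta|^2\Big]=\mathbb E_\mu\operatorname{div}\theta\in\Big(0,\frac{2R}\varepsilon\Big].\tag{6}$$
By Hölder's inequality, $\tilde\Gamma$ is convex in $c$. It is strictly convex. Equality would force the functions $H$ for two values of $c$ to differ by a constant. That constant is zero because $H(0)=0$, and then $\theta\equiv0$.

Define
$$f(q,p)=A(q+\varepsilon^2,p)+\min_{-\varepsilon/2\le c\le2}\{\tilde\Gamma(p,c)+qc/2\}.$$
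The optimizers $\chi$ and $c$ are unique. Hence $f$ is $C^1$, with
$$2\partial_qf=c+2\partial_q\Psi,\qquad2\partial_pf=\mathbb E_\mu\operatorname{div}\theta-\chi.$$
Choose $p_0>0$ smaller than $2\partial_\chi\Psi(q+\varepsilon^2,2R/\varepsilon)$ for all $q\in[0,R^2+1]$. On the sides of the rectangle $[0,R^2+1]\times[p_0,1]$, Lemma 1 and (6) give the following signs.

- At $q=0$, we have $c=2$ and $\partial_qf>0$.
- At $q=R^2+1$, we have $c=-\varepsilon/2$ and $\partial_qf<0$.
- At $p=p_0$, we have $\chi>2R/\varepsilon$ and $\partial_pf<0$.
- At $p=1$, we have $\chi=0$ and $\partial_pf>0$.

We claim that $f$ has a critical point with value at least $\max_q\min_pf$. Suppose first that $f$ is smooth. Run gradient ascent from each point of $\{q^\circ\}\times[p_0,1]$, where $q^\circ$ attains the maximum. An orbit can leave the rectangle only through $p=p_0$ or $p=1$. The two corresponding sets of starting points are disjoint, open and nonempty, so some orbit never leaves. Any limit point of that orbit proves the claim. For $f\in C^1$, mollify and take a limit.

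The supremum defining $\Lambda$ may be restricted to $q\le R^2$, since beyond that point $c=0$ is optimal and $A$ is nonincreasing in $q$. Also $|\partial_q\Psi|\le1/2$. Therefore, at our critical point, with $Q=q+\varepsilon^2$,
$$f=\Psi(Q,\chi)-\frac{p\chi}2+\tilde\Gamma(p,c)+\frac{qc}2\ \ge\ \Lambda-K\varepsilon.\tag{7}$$
There $c=-2\partial_q\Psi\in[0,1]$ and $\chi\in(0,2R/\varepsilon]$, so both optimizers are interior. Let $\nu$ have parameters $(Q,\chi)$. Lemma 1 and (6) yield
$$\mathbb E_\nu v^2=p,\qquad\mathbb E_\nu\frac D{1+\chi D}=\kappa,\qquad\mathbb E_\nu[uv]=Qc-\chi p,\tag{8}$$
$$\mathbb E_\mu|\theta|^2=q,\qquad\mathbb E_\mu\operatorname{div}\theta=\chi,\qquad\mathbb E_\mu\langle\theta,b\rangle/N=p\chi-cq.\tag{9}$$
In particular $p_0\le p\le\kappa\le1$. We keep these parameters from now on.

**Step 2: typical points.** The potential $V=|z|^2/(2Np)-H$ of $\mu$ satisfies $\frac{\varepsilon}{2N}I\preceq\nabla^2V\preceq\frac1{Np}I$. So $\mu$ satisfies a Poincaré inequality with constant $2N/\varepsilon$. As $\mu$ is even, $\mathbb E_\mu|z|^2=O(N^2)$. The same inequality then shows that $|\theta|^2$ and $\langle z,\theta\rangle/N$ have variances $O(1/N)$. Integrating by parts twice, after mollifying $H$, gives
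$$\mathbb E_\mu\big(\langle\nabla V,\theta\rangle-\operatorname{div}\theta\big)^2=\mathbb E_\mu\big[\theta^\top\nabla^2V\theta+\operatorname{tr}\big((\nabla\theta)^2\big)\big]=O(1/N).$$
Thus $\operatorname{div}\theta$ concentrates as well.

From here on, $v=\nabla L_y(u)$ is a vector and $D=\nabla^2L_y(u)$ is a diagonal matrix. By Chebyshev's inequality, there is a set $\mathcal T$ of triples $(y,u,z)$ with $(\nu^{\otimes N}\otimes\mu)(\mathcal T)\ge1/2$ on which:

- the empirical averages corresponding to (8), and the three variables in (9), are within $o(1)$ of their means;
- $|u|=O(\sqrt N)$ and $|z|=O(N)$.

**Step 3: decomposition by the value of the estimator.** For fixed $(y,X,g_0)$, let
$$G(z)=b(z)+X^\top\nabla L_y\big(X\theta(z)+\varepsilon g_0\big).$$
If $G(z)=\xi$, then $\theta(z)$ is the unique minimizer of $L_y(X\theta+\varepsilon g_0)+r(\theta)-\langle\xi,\theta\rangle$. This determines $b(z)$ and hence $z$. So the Lipschitz map $G$ is injective, and the area formula gives, for each $\eta>0$,
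$$C_\varepsilon\ge\iint e^{-L_y(u)-r(\theta)}\,\phi_\eta(G(z))\,|\det\nabla G(z)|\,dz\,dy,\qquad u=X\theta+\varepsilon g_0.$$

Fix $y$ and $z$, and put
$$\rho^2=|\theta|^2+\varepsilon^2,\quad\sigma=|v|,\quad s=\langle u,v\rangle,\quad\Sigma=I-\frac{\theta\theta^\top}{\rho^2},\quad\zeta=b+\frac{s\theta}{\rho^2}.$$
Then $u\sim\mathcal N(0,\rho^2I)$, and given $u$ we have $G\sim\mathcal N(\zeta,\sigma^2\Sigma)$. Since $\Sigma^{-1}=I+\theta\theta^\top/\varepsilon^2$ and $\det\Sigma\le1$, the conditional density of $G$ at zero is at least
$$\Delta=\phi_{\sigma^2}(b)\exp\Big(\frac{s^2}{2\rho^2\sigma^2}-\frac{(s+\langle\theta,b\rangle)^2}{2\varepsilon^2\sigma^2}\Big).$$
Given $u$ and $G=0$, the design has the law of
$$X=\frac{u\theta^\top}{\rho^2}-\frac{v\zeta^\top}{\sigma^2}+\Pi X'\Sigma^{1/2},\qquad\varepsilon g_0=u-X\theta,\tag{10}$$
where $X'$ is standard Gaussian and $\Pi$ projects onto $v^\perp$. Write $\mathbb E'$ and $\mathbb P'$ for this law.

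Multiply the inequality for $C_\varepsilon$ by $1_{\mathcal G}$, take expectations and let $\eta\to0$. The conditional law given $G=\xi$ is weakly continuous in $\xi$, and $\mathcal G$ is open. Fatou's lemma therefore gives
$$\mathbb E[C_\varepsilon1_{\mathcal G}]\ge\int_{\mathcal T}e^{-L_y(u)-r(\theta)}\,\phi_{\rho^2}(u)\,\Delta\ \mathbb E'\big[|\det\nabla G|\,1_{\mathcal G}\big]\,dy\,du\,dz.\tag{11}$$

**Step 4: conditioning does not increase the complexity.** We show that $\mathbb P'(\mathcal G)\to1$ uniformly on $\mathcal T$. Choose a unit vector $e$ with $\theta=|\theta|e$. Let $X''$ agree with $X'$ on $e^\perp$, and let $X''e$ be a fresh Gaussian vector. Then $X''$ is standard Gaussian and independent of $(Xe,g_0)$. By (10), $X-X''$ maps $e^\perp$ into $\mathbb Rv$, and $\|X\|+\|X''\|=O(\sqrt N)$ with probability tending to one.

Write any point of the support of $w$ as $\theta'+te$, with $t\in\mathbb Z/N$ and $|\langle\theta',e\rangle|\le1/N$. On the event just described, its predictor $X(\theta'+te)+\varepsilon g_0$ is within $O(N^{-1/2})$ of
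$$X''\theta'+a_{t,\beta},\qquad a_{t,\beta}=tXe+\varepsilon g_0+\beta v,$$
for some $\beta\in\mathbb Z/N$ with $\beta=O(1)$. Put $w_t(\theta')=w(\theta'+te)\,1\{|\langle\theta',e\rangle|\le1/N\}$. Lemma 2 gives
$$C_\varepsilon\le O(1)\sum_{t,\beta}C_{w_t}(X'',a_{t,\beta}),$$
a sum of $O(N^2)$ terms. By Lemma 3, $\Gamma_{w_t}\le\Gamma_{w_0}\le\Gamma_w$. The offsets are independent of $X''$, so Theorem 1 applies to each term. Markov's inequality proves the claim.

**Step 5: the determinant.** For almost every $z$, the matrix $J=N\kappa\nabla\theta$ is symmetric, with $0\preceq J\preceq\frac\kappa{\kappa+\varepsilon}I$. Let $T\succeq0$ satisfy $T^2=J(I-J)^{-1}/(N\kappa)$, so that $T^2\preceq I/(N\varepsilon)$. With $Y=D^{1/2}XT$,
$$\det\nabla G=\det(I-J)\det(I+Y^\top Y).$$
The function $\log\det(I+Y^\top Y)$ is $\sqrt d$-Lipschitz in $Y$ for the Frobenius norm, and hence $O(1)$-Lipschitz in $X'$. Gaussian concentration and Step 4 give
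$$\mathbb E'[\det\nabla G\ 1_{\mathcal G}]\ge e^{-O(1)}\,\mathbb E'\det\nabla G.$$

Now $\det(I+Y^\top Y)$ is the sum of the squares of all minors of $Y$. After orthogonal changes of basis, the entries of $Y$ are independent Gaussians, and each minor is multi-affine in them. Distinct monomials in the centered entries are orthogonal. Keeping only those of top degree gives
$$\mathbb E'\det(I+Y^\top Y)\ge\sum_kk!\ \mathrm e_k(D^{1/2}\Pi D^{1/2})\ \mathrm e_k(T\Sigma T),$$
where $\mathrm e_k$ is the $k$th elementary symmetric function of the eigenvalues. By interlacing, we may replace these two spectra with those of $D$ and $T^2$, each with its largest eigenvalue deleted.

Let $S_1$ and $S_2$ be sums of independent Bernoulli variables with parameters $\chi D_i/(1+\chi D_i)$ and $J_j$, taken over the remaining eigenvalues of $D$ and $J$. Using $k!\,x^{-k}\ge e^{-x}$ with $x=N\kappa\chi$, we obtain for every $k$
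$$\mathbb E'\det\nabla G\ge e^{-N\kappa\chi-O(1)}\det(I+\chi D)\,\mathbb P(S_1=k)\,\mathbb P(S_2=k).$$
On $\mathcal T$, both sums have mean $N\kappa\chi+o(N)$. All their parameters are at most $1-\eta_0$, for some $\eta_0(\varepsilon,R)>0$.

Let $k$ be the integer part of the smaller mean. Tilt each sum $S$ exponentially so that its mean becomes $k$. This lowers its parameters from $\pi_j$ to $\pi_j'$, with relative entropy
$$\mathcal D\le\sum_j\frac{(\pi_j-\pi_j')^2}{\pi_j(1-\pi_j)}\le\frac{\mathbb ES-k}{\eta_0}=o(N).$$
A Bernoulli sum with an integer mean has that mean as its mode [20]. By Markov's inequality, the tilted probability of $k$ is therefore at least $1/(4k+2)$. Hence $\mathbb P(S=k)\ge e^{-\mathcal D}/(4k+2)=e^{-o(N)}$, and
$$\mathbb E'[\det\nabla G\ 1_{\mathcal G}]\ge\det(I+\chi D)\,e^{-N\kappa\chi-o(N)}.\tag{12}$$

**Step 6: evaluation.** On $\mathcal T$, replacing $\rho^2$ by $Q$ and $\sigma^2$ by $Np$ changes the integrand of (11) by a factor $e^{o(N)}$. Let $\nu_N(y,u)$ be the density of $\nu^{\otimes N}$ in the coordinates $(y,u)$. By (3) and $z=b+N\kappa\theta$,
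$$e^{-L_y(u)}\phi_Q(u)\det(I+\chi D)=e^{N\Psi}\,\nu_N(y,u)\exp\Big(\frac{\chi\sigma^2}2+\frac{2\chi s+\chi^2\sigma^2}{2Q}\Big),$$
$$e^{-r(\theta)}\phi_{Np}(b)=e^{N\tilde\Gamma}\mu(z)\exp\Big(\frac cp\Big(\langle\theta,b\rangle+\frac{N\kappa|\theta|^2}2\Big)\Big).$$
Insert these identities and (12) into (11). By (8) and (9), the exponents other than $N\Psi$ and $N\tilde\Gamma$ sum, up to $o(N)$, to $N$ times
$$\Big(\frac{\chi p}2+\frac{Qc^2}{2p}-\frac{\varepsilon^2c^2}{2p}\Big)+\Big(c\chi+\frac{cq}2-\frac{c^2q}{2p}\Big)-\kappa\chi=\frac{qc}2-\frac{p\chi}2.$$
Thus $\mathbb E[C_\varepsilon1_{\mathcal G}]\ge e^{Nf-o(N)}$, and (7) proves (5).

**Step 7: typical designs.** Since $C_\varepsilon<e^{N(\Lambda+\varepsilon)}$ on $\mathcal G$, (5) implies
$$\mathbb P\big(C_\varepsilon\ge e^{N(\Lambda-K\varepsilon)}\big)\ge e^{-K\varepsilon N}.$$
For small $\varepsilon$, this remains true if we also require $\|X\|,|g_0|\le K\sqrt N$. By Gaussian concentration, with probability at least $1-e^{-\varepsilon N}$, the pair $(X,g_0)$ lies within Euclidean distance $K\sqrt{\varepsilon N}$ of a pair $(X^\circ,g_0^\circ)$ in this event. Then
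$$|X\theta-X^\circ\theta-\varepsilon g_0^\circ|\le K\sqrt{\varepsilon N}\qquad(|\theta|\le R).$$
Lemma 2 and $w\ge e^{-r}$ give $\log C_w(X)\ge N(\Lambda-K\sqrt\varepsilon)$. Taking $\varepsilon$ small completes the proof. ∎

*Remark 3.* The critical point in Step 1 need not be unique. Every critical point gives a lower bound on the mean complexity, and the flow argument supplies one that matches Theorem 1.

## V. Explicit Formulae

### A. Coordinatewise Luckiness

**Corollary 1.** Let $\varphi:\mathbb R\to[0,\infty]$ be even, convex, lower semicontinuous and not identically zero, with $\varphi(0)=0$. Let $w(\theta)=\exp(-\sum_j\varphi(\sqrt N\theta_j))$, and suppose $d/N\to\gamma\in(0,\infty)$. Then $N^{-1}\log C_w(X)$ converges almost surely to the variational expression in (2), with
$$\Gamma(p,c)=\gamma\log\int_{\mathbb R}\max_t\,e^{-\varphi(t)-ct^2/2}\,\phi_{1/p}(x-t)\,dx.$$

*Proof:* The function $\varphi$ grows at least linearly, so Assumption 1 holds. The integral defining $\Gamma_w$ factorizes, and each factor lies between 1 and a constant. Hence $\Gamma_w\to\Gamma$ uniformly. Apply Theorem 2 and the Borel–Cantelli lemma. ∎

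### B. Examples

Table I lists the ingredients of (2). Any model can be combined with any luckiness. Throughout this subsection $d/N\to\gamma\in(0,\infty)$, and limits are almost sure.

**Table I. Ingredients of formula (2)**

| Model | $\Psi(q,\chi)$ |
|---|---|
| Linear | $\frac12\log(1+\chi)$ |
| Logistic or probit, $\omega=F'/F$ | $\log\Big[2\int F(u)e^{-\chi\omega(u)^2/2}\,\phi_q(u-\chi\omega(u))\,(1-\chi\omega'(u))\,du\Big]$ |

| Luckiness | $\Gamma(p,c)$ |
|---|---|
| Ridge, $\varphi=\lambda t^2/2$ | $\frac\gamma2\log\big(1+\frac p{\lambda+c}\big)$ |
| Lasso, $\varphi=\lambda\lvert t\rvert$ | $\gamma\log\Big[\operatorname{erf}\frac\lambda{\sqrt{2p}}+\sqrt{1+\frac pc}\ e^{\lambda^2/2c}\operatorname{erfc}\Big(\lambda\sqrt{\frac{p+c}{2pc}}\Big)\Big]$ |
| Elastic net, $\varphi=\lambda\lvert t\rvert+\lambda_2t^2/2$ | The lasso entry with $c+\lambda_2$ in place of $c$ |

*1) Linear Regression:* Here $A=(p-1-\log p)/2$ does not depend on $q$. Letting $q\to\infty$ in (2) forces $c\to0$, so
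$$\Lambda(w)=\min_{0<p\le1}\Big\{\frac{p-1-\log p}2+\Gamma_w(p,0)\Big\}.$$
For ridge this agrees with the Marchenko–Pastur limit of the determinant in Section I. For the lasso,
$$\frac{\log C_w(X)}N\to\min_{0<p\le1}\Big\{\frac{p-1-\log p}2+\gamma\log\Big[\operatorname{erf}\frac\lambda{\sqrt{2p}}+\sqrt{\frac{2p}\pi}\,\frac{e^{-\lambda^2/2p}}\lambda\Big]\Big\}.$$

*2) Norm-Bounded Logistic and Probit Regression:* Let $w=1\{|\theta|\le B\}$. For $h\sim\mathcal N(0,I_d)$, Laplace's method applied to the law of $|h|$ gives, locally uniformly in $x\ge0$,
$$\frac1N\log\mathbb E\,e^{\sqrt{Nx}\,|h|-Nx/2}\to\beta_\gamma(x):=\gamma\Big(\tau+\frac{1-e^{-2\tau}}2\Big),\qquad\tau=\operatorname{arsinh}\sqrt{\frac x{4\gamma}}.$$
Discretizing $|\theta|$ shows that $\Gamma_w(p,c)\to\max_{0\le s\le B^2}\{\beta_\gamma(ps)-cs/2\}$ uniformly. Since $\beta_\gamma$ is increasing and concave, the infimum over $c$ in (2) tends to $\beta_\gamma(p\min(q,B^2))$. The minimax regret therefore satisfies
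$$\frac{\log C_w(X)}N\to\sup_{0\le q\le B^2}\ \inf_{0<p\le1}\ \sup_{\chi\ge0}\Big\{\Psi(q,\chi)-\frac{p\chi}2+\beta_\gamma(pq)\Big\}.$$

*Remark 4.* As a formal check outside our hypotheses, replace $F$ with a step function and remove the norm constraint. For $\gamma<1/2$ the stationarity equations can be solved by hand. They give $-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$, the exponent of Cover's count of linearly separable labelings [21].

## VI. Conclusion

We determined the NML code length of linear, logistic and probit regression, up to $o(N)$, when the dimension is proportional to the sample size. The likelihood and the luckiness enter through two separate functions coupled by four scalars. For the standard penalties, both functions are given by one-dimensional integrals. The proof uses the Gaussian design, the evenness of the luckiness, and the fact that $\psi_\chi$ is nonincreasing away from the origin. Other designs, asymmetric luckiness and models such as Poisson regression remain open.
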